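# Exploration Sets the Escape Exponent of Regret Minimizing Stochastic Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret matching with a constant step size $\varepsilon$ is run with a small exploration factor $\kappa$. We determine how its large deviations exponents depend on $\kappa$. In almost every finite game, every neighborhood of every correlated equilibrium is reached from every state in mean time $\exp(O(\kappa)/\varepsilon)$. The escape exponent of a strict Nash equilibrium is then of order one if the game has no other correlated equilibrium, and of exact order $\kappa$ otherwise. So reducing exploration makes the equilibrium less stable. For threshold games on graphs we compute the leading constant. It recovers risk dominance in $2\times2$ games and is proportional to the girth for identical agents with threshold two.

## I. Introduction

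Consider a finite repeated game with agents $k\in\mathcal K=\{1,\dots,K\}$, $K\ge2$, placed on the vertices of a graph. Agent $k$ has a set $\mathcal A^k$ of $A^k\ge2$ actions and a payoff function $U^k$ on $\mathcal A=\prod_k\mathcal A^k$. Let $\mathcal P$ be the set of probability measures on $\mathcal A$, and let $e_a$ be the point mass at $a$. If $a_n$ is played in period $n$, the discounted empirical distribution follows

$$z_{n}=z_{n-1}+\varepsilon(e_{a_n}-z_{n-1}).\tag{1}$$

The regret of agent $k$ for playing $i$ instead of $j$ is $R^k_{ij}(z_n)$, where

$$R^k_{ij}(z)=\sum_{a:\,a^k=i}z(a)\,[U^k(j,a^{-k})-U^k(a)].$$

This is the sum of the local and global regrets $\alpha_n^k+\beta_n^k$ of [1], [2]. The set of correlated equilibria is $\mathrm{CE}=\{z\in\mathcal P:R(z)\le0\}$. An agent who played $i$ in period $n$ switches to $j\ne i$ with probability

$$(1-\kappa)\,R^k_{ij}(z_n)^+/\xi^k+\kappa/A^k,\tag{2}$$

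where $\xi^k$ is an inertia constant and $\kappa$ is the exploration factor.

Qian and Krishnamurthy [1] propose judging this algorithm by the exponential rate at which it escapes from a stable point. Their analysis needs $\kappa>0$ to make the chain of actions irreducible, but accuracy needs $\kappa$ to be small. We ask what remains of the escape exponent as $\kappa\to0$.

One might expect less noise to give more stability. We find that the exponent vanishes linearly in $\kappa$ in almost every game with more than one correlated equilibrium. Informally, an agent who experiments at a strict equilibrium is brought back by its regret for experimenting, and only experiments create this regret. The regret therefore settles at order $\sqrt\kappa$. A coalition can erase it by deviating together for about $\sqrt\kappa/\varepsilon$ periods, and this has probability $\exp(-O(\kappa)/\varepsilon)$.

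**Context.** Regret matching is due to Hart and Mas-Colell [3], and the version (1)–(2) is studied in [2]. Large deviations for recursions with state-dependent noise are developed in [4], [5], [1] and, for decreasing steps, by Hult et al. [6]. These works give action functionals for a fixed family of ergodic kernels. They do not solve the resulting exit problem for regret matching. Our limit is singular for that theory, because at $\kappa=0$ the kernel is the identity on all of $\mathrm{CE}$. The local rate function printed in [1] also carries an algebraic constraint that leaves only one admissible occupation measure at each point. Escapes use other measures, so we work with the unconstrained Donsker–Varadhan functional, as in [6], and prove the estimates directly.

In the mutation models of [7], [8], lifetimes of equilibria grow as the noise decreases. Escape times for other learning rules are studied in [9]. Exploration in the form of entropy regularization is known to stabilize other learning dynamics [10], whereas the effect here concerns rare fluctuations. We know of no earlier evaluation of escape exponents for regret matching.

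Section II states the results. Section III bounds escape probabilities from above, and Section IV bounds them from below. Two proofs are deferred to the Appendix.

## II. Preliminaries and main results

Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$ or $\kappa$. We write $H$ for relative entropy, $|\cdot|$ for the $\ell^1$ norm and $\mathcal F_n$ for the history up to period $n$.

**Definition 1.** For a relatively open $O\subset\mathcal P$, let $\tau_O=\inf\{n\ge0:z_n\in O\}$ and

$$T(O)=\sup_{(z_0,a_0)\in\mathcal P\times\mathcal A}\mathbb E\,\tau_O .$$

Let $\underline V_\kappa(O)$ and $\overline V_\kappa(O)$ be the lower and upper limits of $\varepsilon\log T(O)$ as $\varepsilon\to0$. We write $V_\kappa(O)\asymp f(\kappa)$ if both lie between $cf(\kappa)$ and $Cf(\kappa)$ for small $\kappa$. A correlated equilibrium $\mu$ is *essential* if $\operatorname{dist}(\mu,\mathrm{CE}(U'))\to0$ as the payoffs $U'$ tend to $U$.

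We assume the following throughout.

(A1) $\xi^k>A^k(\max U^k-\min U^k)$ for each $k$.

(A2) All agents use (2), with independent randomizations and common $\varepsilon,\kappa\in(0,1/2]$.

**Remark 2.** Condition (A1) is the one in [1], and it makes the truncation used there inactive. Strict Nash equilibria are essential. Moreover, *in Lebesgue-almost every game all correlated equilibria are essential*, by an argument of the type used in [11]. Indeed, for fixed $\mu$ the function $U\mapsto\operatorname{dist}(\mu,\mathrm{CE}(U))$ is semialgebraic, hence continuous outside a null set. Discard these null sets for all rational $\mu$, and use that the distance is Lipschitz in $\mu$.

For $f:\mathcal A\to\mathbb R$, put

$$L^k_zf(a)=\sum_j\frac{R^k_{a^kj}(z)^+}{\xi^k}\,[f(j,a^{-k})-f(a)],$$

and let $\Pi^k$ average uniformly over $a^k$. The kernels of the action profile with and without exploration are

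$$P_z=\prod_k\big[(1-\kappa)(\mathrm{Id}+L_z^k)+\kappa\Pi^k\big],\qquad Q_z=\prod_k(\mathrm{Id}+L_z^k).$$

Factors belonging to different agents commute. By (A1), the diagonal entries of $\mathrm{Id}+L^k_z$ are at least $1/A^k$. We use the potential of [3], defined for $z\in\mathbb R^{\mathcal A}$ by

$$W(z)=\sum_{k,i,j}\frac{(R^k_{ij}(z)^+)^2}{2\xi^k}.$$

Its gradient $D_z$ is Lipschitz in $z$ and satisfies

$$D_z=\sum_kL_z^kU^k,\qquad\langle z,D_z\rangle=2W(z).\tag{3}$$

**Construction 3.** For $z,\mu\in\mathcal P$, let

$$I_z(\mu)=\min\Big\{\sum_a\mu(a)H\big(\Gamma(a,\cdot)\,\|\,P_z(a,\cdot)\big):\ \Gamma\text{ stochastic},\ \mu\Gamma=\mu\Big\}.$$

A *control* is a piecewise constant map $t\mapsto\mu_t\in\mathcal P$ on a bounded interval. Its path solves $\dot z(t)=\mu_t-z(t)$, and its cost is $\int I_{z(t)}(\mu_t)\,dt$. Since $P_z\ge(1-\kappa)^KQ_z$, the choices $\Gamma=P_z,\,Q_z,\,\mathrm{Id}$ give

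$$I_z(\mu)\le\begin{cases}0&\text{if }\mu P_z=\mu,\\ C\kappa&\text{if }\mu Q_z=\mu,\\ C\big(\kappa+\sqrt{W(z)}\big)&\text{always.}\end{cases}\tag{4}$$

**Proposition 4.** *Fix $\kappa$. If from every point of $\mathcal P$ some control of cost less than $J$ ends in $O$, then $\overline V_\kappa(O)\le J$.*

This is the usual change-of-measure bound. The Appendix contains a proof.

**Main Results.** The first theorem identifies the sets that become cheap to reach as $\kappa\to0$.

**Theorem 5.** *Let $O\subset\mathcal P$ be open. There are $c,C>0$ such that, for all small $\kappa$:*

*(a) if the closure of $O$ misses $\mathrm{CE}$, then $\underline V_\kappa(O)\ge c$;*

*(b) if $O$ meets $\mathrm{CE}$, then $\overline V_\kappa(O)\le C\kappa\log(1/\kappa)$;*

*(c) if $O$ contains an essential correlated equilibrium, then $\overline V_\kappa(O)\le C\kappa$.*

Thus, in almost every game, any ball of radius less than half the diameter of $\mathrm{CE}$ has escape exponent $O(\kappa)$, whatever stable points or cycles it contains. The next theorem shows that this order is exact. For a strict Nash equilibrium $a^*$, let

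$$O_\delta=\{z:z(a^*)<1-\delta\}.$$

**Theorem 6.** *Let $a^*$ be a strict Nash equilibrium, and let $\delta>0$ be small. There is $c>0$ such that $T(O_\delta)\ge ce^{c\kappa/\varepsilon}$ for all small $\kappa$ and all $\varepsilon$. Moreover,*

$$V_\kappa(O_\delta)\asymp\begin{cases}1&\text{if }\mathrm{CE}=\{e_{a^*}\},\\ \kappa&\text{if there is another essential correlated equilibrium.}\end{cases}$$

*These two cases cover almost every game that has a strict equilibrium.*

In a *threshold game*, each agent has actions $0$ and $1$, and we identify a profile with the set $S$ of agents playing $1$. Agent $k$ is *supported* by $S$ if at least $\theta_k\ge1$ of its neighbors belong to $S$. Relative to action $0$, action $1$ gains $b_k\ge0$ if $k$ is supported and loses $p_k>0$ otherwise. So $a^*=\emptyset$ is a strict equilibrium. Call a nonempty $S$ *self-sustaining* if it supports all its members; compare the cohesive sets of [12]. With $p/0=\infty$, define

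$$\gamma=\frac14\ \min_{S\text{ self-sustaining}}\ \sum_{k\in S}\log\Big(1+\frac{p_k}{b_k}\Big).\tag{5}$$

**Theorem 7.** *Consider a threshold game that has a self-sustaining set.*

*(a) Suppose $\gamma<\infty$. There is $C$, independent of $\delta$, such that for all small $\delta$, all $\kappa\le\kappa_0(\delta)$ and all $\varepsilon$,*

$$\Big|\log T(O_\delta)-\gamma\,\frac\kappa\varepsilon\Big|\le C\delta\,\frac\kappa\varepsilon+C\log\frac1{\varepsilon\kappa}.$$

*(b) Suppose $\gamma=\infty$. Then $V_\kappa(O_\delta)\asymp\kappa\log(1/\kappa)$ for all small $\delta$.*

**Remark 8.** Part (b) shows that the logarithm in Theorem 5(b) is necessary. Part (a) imposes no relation between $\varepsilon$ and $\kappa$, and it shows that the lifetime is not monotone in $\kappa$. The lifetime is exponential in $1/\varepsilon$ for fixed small $\kappa$, but polynomial for $\kappa=\varepsilon$. It diverges again as $\kappa\to0$ with $\varepsilon$ fixed, because someone must experiment first.

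### Example. Lifetimes of Conventions

*Two agents.* Every $2\times2$ game with two strict equilibria is a threshold game, with

$$\gamma=\frac14\log\frac{(p_1+b_1)(p_2+b_2)}{b_1b_2}.$$

For the other equilibrium, $p$ and $b$ are exchanged. The larger constant therefore belongs to the equilibrium with the larger product of deviation losses, which is the risk-dominant one [13].

*Graphs.* If all agents have parameters $p,b>0$ and threshold two, the smallest self-sustaining sets are the shortest cycles. Hence

$$\gamma=\tfrac14\,\mathrm{girth}\cdot\log(1+p/b).$$

On a tree, iterated strict dominance leaves only $\emptyset$. Adding one edge to a tree thus lowers the exponent from order one to order $\kappa$.

*A unique Nash equilibrium.* The $4\times4$ game in [14, Section 3, item 8], with parameter $1<x<3/2$, has a unique Nash equilibrium, which is strict. It has another correlated equilibrium in which every recommended action is strictly optimal, and which is therefore essential. The escape exponent of the unique Nash equilibrium is of order $\kappa$.

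## III. Large deviations upper bound

We pass from probabilities to mean times as follows. For an integer random variable $\tau\ge1$, summing $\mathbb P(\tau>n)$ gives

$$\mathbb E\tau\ge\begin{cases}1/(2u)&\text{if }\mathbb P(\tau=n)\le u\text{ for all }n,\\ (8u)^{-1/2}&\text{if }\mathbb P(\tau=n)\le nu\text{ for all }n.\end{cases}\tag{6}$$

### A. Sets away from the correlated equilibria

*Proof of Theorem 5(a).* We combine the lazy-chain estimate of [3] with the drift argument of [15]. Write $\mathrm{Id}+L_z^k=(1-\omega)\mathrm{Id}+\omega B$, with $B$ stochastic and $\omega=1-1/A^k$. The laws $\mathrm{Bin}(l,\omega)$ and $\mathrm{Bin}(l+1,\omega)$ differ by $O(l^{-1/2})$ in total variation. Hence $\|(\mathrm{Id}+L^k_z)^lL^k_z\|_\infty\le Cl^{-1/2}$. By commutativity and (3),

$$\|Q_z^lD_z\|_\infty\le Cl^{-1/2}.$$

Fix a block length $m$. For $1\le l\le m$, the conditional law of $a_{n+l}$ given $\mathcal F_n$ is within $Cm(\kappa+m\varepsilon)$ of $Q^l_{z_n}(a_n,\cdot)$. Also,

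$$W(z_{n+l})-W(z_{n+l-1})=\varepsilon[D_{z_n}(a_{n+l})-2W(z_n)]+O(m\varepsilon^2).$$

So $X_j=W(z_{jm})/\varepsilon$ has increments bounded by $Cm$, and

$$\mathbb E[X_{j+1}-X_j\mid\mathcal F_{jm}]\le m\big[-2W(z_{jm})+Cm^{-1/2}+Cm(\kappa+m\varepsilon)\big].$$

Choose $w>0$ with $W\ge3w$ on $O$. Take $m$ large, then $\kappa$ and $\varepsilon$ small. The drift is at most $-mw$ whenever $X_j\ge w/\varepsilon$. By Hoeffding's lemma, $e^{\lambda X_j}$ is a supermartingale in that region for some $\lambda>0$ independent of $\varepsilon,\kappa$.

Start from $z_0\in\mathrm{CE}$. Decomposing according to the last block with $X_j<w/\varepsilon$ gives

$$\mathbb P(\tau_O=n)\le\mathbb P(X_{\lfloor n/m\rfloor}\ge2w/\varepsilon)\le Cne^{-\lambda w/\varepsilon}.$$

Now apply (6). $\square$

### B. Strict equilibria

We extend functions $\ell$ on $\mathcal A$ linearly to $\mathcal P$.

**Lemma 9.** *Let $\sigma$ be the exit time of $z_n$ from $G\subset\mathcal P$. Let $\ell:\mathcal A\to[-1,1]$, $g:\mathcal A\to[1,2^K]$, $0<\lambda\le1$ and $s<s'$. Suppose that $\ell(z_0)\le s$ and that*

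$$e^{\lambda(\ell(a)-\ell(z))}P_zg(a)\le g(a)\tag{7}$$

*for all $a$ and all $z\in G$ with $\ell(z)>s$. Then*

$$\mathbb P(\sigma=n,\ \ell(z_n)\ge s')\le Cne^{-\lambda(s'-s)/\varepsilon}.$$

*Proof.* By (1) and (7), the process $f_l=g(a_l)\exp\{\lambda\ell(z_l)/\varepsilon-\lambda\ell(a_l)\}$ is a supermartingale while $z_l\in G\cap\{\ell>s\}$. Let $l<n$ be the last time with $\ell(z_l)\le s$. On the event in question, $f_{l+1}\le Ce^{\lambda s/\varepsilon}$ and $f_n\ge e^{\lambda s'/\varepsilon-1}$. Apply Markov's inequality for each value of $l$ and sum. $\square$

*Proof of Theorem 6.* Label $a^*=(0,\dots,0)$, and let $d(a)$ count the agents with $a^k\ne0$. Take $\delta$ so small that all $R^k_{0j}\le0$ outside $O_\delta$. For a small constant $\eta$, let $G$ be the set of $z$ satisfying

$$z(d\ge1)\le\delta,\qquad z(d\ge2)\le\eta^2\sqrt\kappa,\qquad z(a^k=i)\ge\eta\sqrt\kappa\quad(k\in\mathcal K,\ i\ne0).$$

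Strictness gives $R^k_{i0}(z)\ge c\,z(a^k=i)-C\,z(d\ge2)$. Take $\eta$ small, then $\kappa$ small. On $G$, an agent at $0$ leaves with probability at most $\kappa$. An agent at $i\ne0$ returns to $0$ with probability at least $\varrho=c\eta\sqrt\kappa$, and leaves $i$ with probability at most $2z(a^k=i)$. In particular,

$$P_z2^{d}\le2^{d}\,e^{K\kappa-d\varrho/2}.\tag{8}$$

We verify (7) for each of the three kinds of constraint.

(i) Take $\ell=\mathbf 1\{d\ge1\}$, $s'=2s=\delta$, $g=2^d$ and $\lambda=\varrho/4$. By (8), the ratio of the two sides of (7) is at most $e^{K\kappa-\varrho/4}$ if $d\ge1$, and at most $e^{K\kappa-\varrho\delta/8}$ if $d=0$. Both are at most one.

(ii) Take $\ell=\mathbf 1\{d\ge2\}$, $s'=2s=\eta^2\sqrt\kappa$ and $\lambda=\varrho/4$. Let $g=2^d$, except that $g=1+\kappa^{1/4}$ when $d=1$. For $d\ge2$, use $g\le2^d$ and (8). For $d=1$,

$$P_zg\le g-\kappa^{1/4}\varrho/2+C\kappa\le g.$$

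For $d=0$, we have $P_zg\le1+C\kappa^{5/4}$, whereas $\lambda\ell(z)\ge c\eta^3\kappa$.

(iii) Take $\ell=-\mathbf 1\{a^k=i\}$, $s=-2\eta\sqrt\kappa$, $s'=-\eta\sqrt\kappa$, $g=2+\ell$ and $\lambda=8\eta\sqrt\kappa$. If $a^k=i$, the ratio is at most $e^{-\lambda/2}(1+4\eta\sqrt\kappa)\le1$. Otherwise it is at most $e^{16\eta^2\kappa}(1-\kappa/(2A^k))$, which is at most one when $32\eta^2A^k\le1$.

In each case $\lambda(s'-s)\ge c\kappa$. Let $z_0$ put mass $2\eta\sqrt\kappa$ on each profile with $d=1$ and the rest on $a^*$. Lemma 9 gives $\mathbb P(\sigma=n)\le Cne^{-c\kappa/\varepsilon}$. Since $\sigma\le\tau_{O_\delta}$, (6) proves the first assertion.

The two orders now follow from Theorem 5(a),(c) and the bound $\overline V_\kappa(O_\delta)\le C$. That bound comes from Proposition 4 and (4), using a constant control in $O_\delta$. $\square$

### C. Threshold games

Write $S_n$ for the profile, and put

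$$q=\kappa/2,\qquad m_n=1-z_n(\emptyset),\qquad\tau=\tau_{O_\delta},\qquad x_n^k=(1-\kappa)R^k_{10}(z_n)/\xi^k.$$

Let $\hat p_k,\hat b_k$ be $p_k,b_k$ multiplied by $(1-\kappa)/\xi^k$. Then

$$x^k_{n+1}=(1-\varepsilon)x_n^k+\varepsilon\varphi_k(S_{n+1}).$$

Here $\varphi_k(S)$ is $0$ if $k\notin S$, is $\hat p_k$ if $k\in S$ is unsupported, and is $-\hat b_k$ if $k\in S$ is supported. Note that $\hat p_k\le1/2$, so $x^k_n\le m_n/2$.

For small $\delta$ and $n<\tau$, an agent outside $S_n$ enters with probability $q$, and a member $k$ leaves with probability $(x_n^k)^++q$. Define $y_n^k=((x_n^k)^+)^2/(2\hat p_k\varepsilon)$. Taylor's formula gives

$$y_{n+1}^k=(1-\varepsilon)^2y_n^k+(x_n^k)^+\frac{\varphi_k(S_{n+1})}{\hat p_k}+O(\varepsilon)\mathbf 1\{k\in S_{n+1}\}.\tag{9}$$

We shall use weights satisfying $s_{l-1}=(1-\varepsilon)^2s_l$. With $\hat\varepsilon=-\log(1-\varepsilon)$, convexity of $u\mapsto\log(1+e^u)$ gives

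$$\log\frac{1+s_l}{1+s_{l-1}}\le\frac{2\hat\varepsilon\,s_l}{1+s_l}\le\log\frac{1+s_{l+1}}{1+s_l}.\tag{10}$$

For the lower bounds on $T$ in Theorem 7, we may assume $\varepsilon\le\kappa$, since otherwise the bound in (a) is trivial. We may also shrink $\delta$. For the rest of this subsection, let $\kappa$ be small and set

$$\delta=\kappa^{2/5},\qquad M=\kappa^{-1/(20K)},\qquad\zeta=\sqrt\kappa/M,\qquad N=\lceil\varepsilon^{-1}\log(1/\kappa)\rceil,$$

$$\bar s_k=\min\{M,\ (1-1/M)\,p_k/b_k\}.$$

Start from $S_0=\emptyset$. Let $z_0$ put mass $\sqrt{q/\hat p_k}$ on each singleton $\{k\}$ and the rest on $\emptyset$, so that $y_0^k=q/(2\varepsilon)$.

The next lemma, proved in the Appendix, shows that the costs of erasing different agents' regrets add up, even if the regrets are erased at different times.

**Lemma 10.** *For every $n\ge1$, every $E\subset\mathcal K$ and all deterministic times $n_k\in[(n-N)^+,n)$,*

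$$\mathbb P\big(\tau\ge n,\ x^k_{n_k}\le\zeta\ \ \forall k\in E\big)\le\frac C\kappa\exp\Big\{-\frac\kappa{4\varepsilon}\Big[\sum_{k\in E}\log(1+\bar s_k)-\frac CM\Big]\Big\}.\tag{11}$$

*Proof of the lower bounds in Theorem 7.* Fix $n$, and put $n'=(n-N)^+$ and $\rho=\delta/M$. Let $B_l^k$ count the times $j\in[n',l)$ with $k\in S_j$ and $x_j^k>\zeta$. Until $\tau$, the process

$$2^{\mathbf 1\{k\in S_l\}}\exp\{\zeta B_l^k/2-q(l-n')\}$$

is a supermartingale. Since $\zeta\rho\ge\kappa^{19/20}$,

$$\mathbb P(\tau\ge n,\ B_n^k\ge\rho/\varepsilon)\le2e^{qN-\zeta\rho/(2\varepsilon)}\le2\exp\{-\kappa^{19/20}/(4\varepsilon)\}.\tag{12}$$

For small $\kappa$, this is at most the right side of (11).

Now suppose that $\tau=n$ and that $B_n^k<\rho/\varepsilon$ for all $k$. Let $E$ be the set of agents with $x_l^k\le\zeta$ for some $l\in[n',n)$. We claim that $E$ contains a self-sustaining set.

Write $m^k=z_n\{S:k\in S\}$. For $k\notin E$,

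$$m^k\le(1-\varepsilon)^{n-n'}m_{n'}+\rho+\varepsilon\le C\rho,$$

because either $n'=0$ and $m_0\le C\sqrt\kappa$, or $(1-\varepsilon)^{n-n'}\le\kappa$. For $k\in E$, counting from the last $l<n$ with $x_l^k\le\zeta$ gives $x_n^k\le\zeta+\rho+\varepsilon\le C\rho$.

If the claim fails, we can list the members of $E$ by repeatedly removing one that the remaining set does not support. Any $S$ supporting $k\in E$ then contains an agent that is outside $E$ or earlier in the list. Moreover,

$$\hat p_km^k=x_n^k+(\hat p_k+\hat b_k)\,z_n\{S:\ k\in S,\ S\text{ supports }k\}.$$

Induction along the list gives $m^k\le C\rho$ for all $k$. Hence $m_n\le C\delta/M<\delta$, which contradicts $\tau=n$. This proves the claim.

Sum (11) over the self-sustaining sets and the at most $N^K$ choices of times, and add (12). By (6),

$$\log\mathbb E\tau\ge\frac\kappa{4\varepsilon}\Big[\min_{S\text{ self-sustaining}}\sum_{k\in S}\log(1+\bar s_k)-\frac CM\Big]-C\log\frac1{\varepsilon\kappa}.$$

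If $\gamma<\infty$, the bracket tends to $4\gamma$ as $\kappa\to0$. If $\gamma=\infty$, every self-sustaining set has a member with $\bar s_k=M$, so the bracket is at least $c\log(1/\kappa)$. $\square$

## IV. Large deviations lower bound

### A. Construction of controls of small cost

The natural flow brings the positive regrets down to order $\sqrt\kappa$. From there, (4) only bounds the cost of heading straight for a correlated equilibrium by $C\sqrt\kappa$. To obtain $C\kappa$, we first make a short move to a point where $D_z\ge0$. At such a point the switching probabilities form a dual vector in the sense of Myerson [16], and they preserve the target equilibrium.

**Lemma 11.** *For every $z\in\mathcal P$, there is $w\in\mathbb R_+^{\mathcal A}$ with $|w|\le C\sqrt{W(z)}$ and $D_{z+w}\ge0$.*

*Proof.* The set $\{r\ge0:\ r\ge R(z+w)\text{ for some }w\ge0\}$ is a polyhedron. Let $r^*$ minimize $\sum(r^k_{ij})^2/\xi^k$ on it. The system

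$$w\ge0,\qquad R(w)\le r^*-R(z)$$

is feasible, and $w=0$ violates it by at most $R(z)^+$. Hoffman's theorem [17] states that a feasible system $Bw\le v$ has a solution with $|w|\le C_B|(-v)^+|$, where $C_B$ depends only on $B$. So there is a solution with $|w|\le C\sqrt{W(z)}$. It minimizes $W(z+\cdot)$ on $\mathbb R_+^{\mathcal A}$, and hence the gradient $D_{z+w}$ is nonnegative. $\square$

The next lemma is a variant of the invariance of a unique correlated equilibrium under dual vectors [14, Claim 4].

**Lemma 12.** *Let $z\in\mathcal P$ satisfy $D_z\ge0$, and let $\mu$ be an essential correlated equilibrium. Then $\mu Q_{sz+(1-s)\mu}=\mu$ for all $s\in[0,1]$.*

*Proof.* We have

$$0\le\langle\mu,D_z\rangle=\sum_{k,i,j}R^k_{ij}(z)^+R^k_{ij}(\mu)/\xi^k$$

and $R(\mu)\le0$. So $R(\mu)$ vanishes wherever $R(z)>0$, which gives $L^k_{sz+(1-s)\mu}=sL^k_z$. It remains to show that $\mu L_z^k=0$.

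Fix $k$ and $f:\mathcal A\to\mathbb R$, and replace $U^k$ by $U^k+tf$ with $t>0$. The perturbed games have correlated equilibria $\mu^t\to\mu$. Adding their incentive constraints with the original weights $R(z)^+/\xi$ gives

$$\langle\mu^t,D_z+tL_z^kf\rangle\le0.$$

Since $D_z\ge0$, we get $\langle\mu^t,L_z^kf\rangle\le0$. Let $t\to0$, and repeat with $-f$. $\square$

*Proof of Theorem 5(b),(c).* Let $\mu\in O\cap\mathrm{CE}$, with $\mu$ essential in case (c). Fix $t_O$ such that the constant control $\mu$ leads from every point into $O$ in time $t_O$.

Both $P_z$ and $Q_z$ have an invariant law $\pi$ that is a product of invariant laws of their factors. For $Q_z$ we have $\pi L^k_z=0$, so $\langle\pi,D_z\rangle=0$. For $P_z$ we have $(1-\kappa)\pi L^k_z=\kappa\pi(\mathrm{Id}-\Pi^k)$, so $|\langle\pi,D_z\rangle|\le C\kappa$.

(b) Divide $[0,\log(1/\kappa)]$ into intervals of length $h$. On each interval, use such a law for $Q_z$, with $z$ the state at its left endpoint. By (3),

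$$\tfrac d{dt}W(z(t))\le-2W(z(t))+Ch.$$

For fixed $\kappa$, $\log P_z$ is Lipschitz in $z$, and hence so is $I_z(\cdot)$, uniformly in its argument. For small $h$, we therefore reach $W\le C\kappa^2$ at cost at most $C\kappa\log(1/\kappa)$. Then use $\mu$ for time $t_O$. Since $R(\mu)\le0$, the potential does not increase, and by (4) this costs at most $C\kappa$.

(c) Use the same first stage with $P_z$ in place of $Q_z$. Now $\frac d{dt}W\le-2W+C\kappa+Ch$. For small $h$, we reach a point $z$ with $W(z)\le C\kappa$ at cost at most $\kappa$.

Take $w$ from Lemma 11. If $w\ne0$, use the control $w/|w|$ for time $\log(1+|w|)\le C\sqrt\kappa$. Throughout this stage $\sqrt W\le C\sqrt\kappa$, so it costs at most $C\kappa$. It ends at $\tilde z=(z+w)/(1+|w|)$, and $D_{\tilde z}\ge0$ by homogeneity.

Finally, use $\mu$ for time $t_O$. By Lemma 12 and (4), this costs at most $C\kappa$.

In both cases, Proposition 4 completes the proof. $\square$

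### B. Escape through a self-sustaining set

*Proof of the upper bounds in Theorem 7.* A maximal self-sustaining set supports no outsider, so it is a Nash equilibrium. The upper bound in (b) thus follows from Theorem 5(b).

For (a), let $S^*$ attain the minimum in (5). Let $\delta$ be small, let $\kappa\le\delta$, and let the initial state be arbitrary. For $k\in S^*$, set

$$N=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad\bar s_k=(1+2\delta)p_k/b_k,\qquad s_l^k=\bar s_k(1-\varepsilon)^{2(N-l)}.$$

Define

$$F_l=\prod_{k\in S^*}e^{-s_l^ky_l^k}\,(1+s_l^k)^{-\mathbf 1\{k\in S_l\}}\le1.$$

Since $s_0^k\le C\varepsilon^2$ and $y^k_0\le C/\varepsilon$, we have $F_0\ge c$.

Fix $l<N\wedge\tau$, and write $s=s_{l+1}^k$ and $x=(x_l^k)^+$. By (9),

$$s\,y^k_{l+1}\le s_l^ky_l^k+sx\,\mathbf 1\{k\in S_{l+1}\}+C\varepsilon.$$

This bounds $F_{l+1}/F_l$ below by $e^{-C\varepsilon}$ times a product of conditionally independent factors, one for each agent. If $k\notin S_l$, its factor has mean

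$$1-q+\frac{qe^{-sx}}{1+s}\ge1-(1+\delta)\frac{qs}{1+s}.$$

If $k\in S_l$, its factor has mean

$$\frac{1+s_l^k}{1+s}\big[(1-x-q)e^{-sx}+(1+s)(x+q)\big]\ge(1-\varepsilon)^2.$$

Iterating these bounds and using the right inequality in (10), we get

$$\mathbb EF_{N\wedge\tau}\ge c\,\varepsilon^C\exp\{-(\gamma+C\delta)\kappa/\varepsilon\}.\tag{13}$$

On $\{\tau>N\}$, consider the event that the profile equals $S^*$ from period $N+1$ until $\tau$. On this event $\tau\le N+N'$ with $N'=\lceil2\delta/\varepsilon\rceil$, because $(1-\varepsilon)^{N'}<1-\delta$.

The first move to $S^*$ has probability at least $q^K$. Afterwards, each $k\in S^*$ satisfies $(x^k_{N+j})^+\le((x_N^k)^+-j\varepsilon\hat b_k)^+$. Summing over $j\ge1$ until $\tau$ gives at most $(p_k/b_k)\,y_N^k$. Each agent's switching probability $u$ is at most $\delta$, so $1-u\ge e^{-(1+2\delta)u}$. The event therefore has conditional probability at least

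$$q^K\exp\Big\{-\sum_{k\in S^*}\bar s_ky_N^k-2KqN'\Big\}\ge q^Ke^{-2KqN'}F_N .$$

Since $F\le1$, (13) yields

$$\mathbb P(\tau\le N+N')\ge c\,\kappa^K\varepsilon^C\exp\{-(\gamma+C\delta)\kappa/\varepsilon\}$$

from every initial state. By the Markov property, $T(O_\delta)$ is at most $N+N'$ divided by the right side. $\square$

## V. Conclusions and Discussion

The exploration factor determines the scale of the escape exponents of regret matching. As $\kappa\to0$, a barrier of order one remains around the set of correlated equilibria, but in almost every game all barriers inside that set are $O(\kappa)$. In such a game, a strict equilibrium that is not the only correlated equilibrium has a lifetime exponential in $\kappa/\varepsilon$. In threshold games with $\gamma<\infty$, choosing $\kappa$ of order $\varepsilon$ removes exponential stability entirely.

We have computed the leading constant only for threshold games. The results concern hitting times, and we have not determined which equilibrium carries most of the stationary distribution.

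## VI. Appendix

*Proof of Proposition 4.* Fix a starting point $\bar z$ and its control, of duration $t_1$. Recall that $\log P_z$ is Lipschitz in $z$. After refining the partition, we can choose on each piece one matrix $\Gamma_t$ with $\mu_t\Gamma_t=\mu_t$ such that

$$J':=\int_0^{t_1}\sum_a\mu_t(a)H\big(\Gamma_t(a,\cdot)\,\|\,P_{z(t)}(a,\cdot)\big)\,dt<J.$$

Mix each row of $\Gamma_t$ with a small multiple of $\mu_t$. This preserves both properties and gives Doeblin's condition.

Under a new measure $\tilde{\mathbb P}$, let step $n$ use the kernel $\Gamma_{n\varepsilon}$. On any subinterval of a piece, the frequencies of consecutive pairs converge in probability to $\mu_t(a)\Gamma_t(a,a')$, uniformly in $a_0$. Hence, for $z_0=\bar z$, the process $z_{\lfloor t/\varepsilon\rfloor}$ converges uniformly to $z(t)$ in probability. Also,

$$\Lambda:=\varepsilon\sum_{n<\lfloor t_1/\varepsilon\rfloor}\log\frac{\Gamma_{n\varepsilon}(a_n,a_{n+1})}{P_{z_n}(a_n,a_{n+1})}\longrightarrow J'$$

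in probability.

Moving $z_0$ by $r$ leaves the law of the actions under $\tilde{\mathbb P}$ unchanged. It moves each $z_n$ by at most $r$ and moves $\Lambda$ by $O(r)$. So for $z_0$ near $\bar z$ and small $\varepsilon$, the event $\{\tau_O\le t_1/\varepsilon,\ \Lambda\le J\}$ has $\tilde{\mathbb P}$-probability at least $1/2$. Its $\mathbb P$-probability is then at least $\frac12e^{-J/\varepsilon}$.

Cover $\mathcal P$ by finitely many such neighborhoods, and let $t_*$ be the largest duration. The Markov property gives $T(O)\le2(t_*/\varepsilon+1)e^{J/\varepsilon}$. $\square$

*Proof of Lemma 10.* Let $l_0=(n-2N)^+$. Put $s_l^k=\bar s_k(1-\varepsilon)^{2(n_k-l)}$ if $k\in E$ and $l\le n_k$, and $s_l^k=0$ otherwise. Define

$$g_l(\emptyset)=1,\qquad g_l(\{k\})=\frac1{1+s_l^k},\qquad g_l(S)=M^{|S|-1}\quad(|S|\ge2),$$

$$Z_{l}=\sum_ks^k_{l}\,(x_{l-1}^k)^+\frac{\varphi_k(S_{l})}{\hat p_k},\qquad h_l=q\sum_k\frac{s_l^k}{1+s_l^k}.$$

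*Step 1: a one-step estimate.* We show that, on $\{l<\tau\}$,

$$\Theta:=\frac{\mathbb E[e^{-Z_{l+1}}g_{l+1}(S_{l+1})\mid\mathcal F_l]}{g_{l+1}(S_l)}\le\exp\big\{-h_{l+1}+CM^K(\kappa^2+\delta^2\mathbf 1\{S_l\ne\emptyset\})\big\}.\tag{14}$$

By the choice of $\bar s_k$,

$$-Z_{l+1}\le(1-1/M)\sum_{k\in S_{l+1}}(x_l^k)^+\le K\delta.$$

If $S_l=\emptyset$, each singleton is reached with probability at least $q-Kq^2$, and then $Z_{l+1}\ge0$. Larger sets have total probability at most $C\kappa^2$. So $\Theta\le1-h_{l+1}+CM^K\kappa^2$.

If $S_l=\{k\}$, write $s=s^k_{l+1}$ and $x=(x_l^k)^+$. A lone agent is unsupported. Separating the outcomes $\{k\}$, $\emptyset$ and all others gives

$$\Theta\le(1-x)e^{-sx}+(x+q)(1+s)+C\kappa M^K\le1+2M^2\delta^2+C\kappa M^K.$$

If $|S_l|\ge2$, let $X=\sum_{k\in S_l}(x_l^k)^+\le K\delta$. The profile is unchanged with probability at most $e^{-X}$. It becomes a proper subset with probability at most $X+Kq$, and then $g_{l+1}$ is divided by at least $M$. Therefore

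$$\Theta\le e^{-X/M}+(X+Kq)e^X/M+C\kappa M^K\le1+C\delta^2+C\kappa M^K.$$

Since $h_{l+1}\le K\kappa$ and $\kappa\le\delta^2$, (14) holds in all three cases.

*Step 2: summing the errors.* Sum the identity $\varepsilon\mathbf 1\{S_l\ne\emptyset\}=m_l-(1-\varepsilon)m_{l-1}$ over $l_0<l<n$. It shows that, on $\{\tau\ge n\}$, at most $C\delta N$ times $l\in[l_0,n]$ have $S_l\neq\emptyset$. The error terms in (14) thus total at most

$$CM^K(\kappa^2+\delta^3)N\le C\kappa^{23/20}\log(1/\kappa)/\varepsilon\le\kappa/(M\varepsilon).$$

Each sequence $s^k_l$ increases and then drops to zero, so $\prod_l\max_S[g_{l+1}(S)/g_l(S)]\le(1+M)^{2K}$. Also $(1+M)^{-1}\le g_l\le M^{K-1}$. Iterating (14) gives

$$\mathbb E\Big[\exp\Big\{\sum_{l=l_0+1}^n(h_l-Z_l)\Big\};\ \tau\ge n\Big]\le CM^{3K}e^{\kappa/(M\varepsilon)}\le\frac C\kappa\,e^{\kappa/(M\varepsilon)}.\tag{15}$$

*Step 3: the exponent on the event in (11).* By (9), the sum of the $Z_l$ telescopes:

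$$\sum_{l=l_0+1}^nZ_l\le\sum_{k\in E}\big(\bar s_ky^k_{n_k}-s^k_{l_0}y^k_{l_0}\big)+CM\varepsilon\delta N.$$

Since $\varepsilon\le\delta^2$, the last term is at most $C\kappa/(M\varepsilon)$. So is $\bar s_ky^k_{n_k}$, because $x^k_{n_k}\le\zeta$. By the left inequality in (10),

$$\sum_{l=l_0+1}^n(h_l-Z_l)\ge\sum_{k\in E}\Big[\frac q{2\hat\varepsilon}\log\frac{1+\bar s_k}{1+s^k_{l_0}}+s^k_{l_0}y^k_{l_0}\Big]-\frac{C\kappa}{M\varepsilon}.$$

If $l_0>0$, then $n_k-l_0\ge N$, so $s^k_{l_0}\le M\kappa^2$. If $l_0=0$, then

$$s_0^ky_0^k=\frac{q\,s_0^k}{2\varepsilon}\ge\frac q{2\hat\varepsilon}\log(1+s_0^k).$$

In either case, since $1/\hat\varepsilon\ge1/\varepsilon-1$, the exponent is at least

$$\frac\kappa{4\varepsilon}\Big[\sum_{k\in E}\log(1+\bar s_k)-\frac CM\Big]-C.$$

Markov's inequality and (15) give (11). $\square$
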